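# The Price of Vanilla Updates under Heavy-Tailed Noise: Lower Bounds for Every Linear Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise has only a bounded $p$-th moment, $p\in(1,2)$, the known nonconvex rates of vanilla stochastic gradient descent (SGD) are worse than those of clipped and normalized SGD. We ask whether a better use of momentum, averaging, batching or step sizes could close this gap. We study all *linear* methods, whose iterates combine past stochastic gradients with data-independent scalar coefficients. For objectives that are smooth on a sublevel set, we prove that the optimal sample complexity of linear methods is $\Theta(\epsilon^{-2p/(p-1)})$. Vanilla SGD attains it, while normalized SGD needs only $O(\epsilon^{-(3p-2)/(p-1)})$ samples. For $\nu$-Hölder gradients, a separation holds whenever $\nu+1>p$, and removing it takes polynomially many data-dependent decisions. For globally smooth objectives, a linear method can beat the SGD rate only by passing through large loss spikes, and none matches clipped SGD in average squared gradient norm.

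## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is differentiable, possibly nonconvex, and accessed through stochastic gradients. The goal is an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$. The noise has a bounded $p$-th moment for some $p\in(1,2]$, and we write $p':=p/(p-1)$.

For smooth $f$, clipping and normalization solve this problem with $O(\epsilon^{-2-p'})$ samples, which is the optimal order (Zhang et al., 2020b; Nguyen et al., 2023; Hübler et al., 2025; Liu and Zhou, 2025). Methods without such gradient control also converge. Yamada et al. (2026) obtained $O(\epsilon^{-2p'})$ for vanilla SGD with momentum when $\nabla f$ is $\nu$-Hölder with $\nu+1=p$, and their analysis requires $\nu+1\le p$. Fatkhullin et al. (2025) and Liu (2026) obtained the same order for $\nu=1$, along with optimal rates for convex problems.

Yamada et al. interpret the gap as an inherent limitation of vanilla methods. Upper bounds cannot establish this, and the matching lower bound of Fatkhullin et al. covers only plain SGD with non-increasing step sizes. It leaves room for momentum schedules, extrapolation, restarts, coupled replicas and other schemes. We prove lower bounds for all of these at once.

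**Table 1.** Dependence of the sample complexity on $\epsilon$. "Output" asks for one $\epsilon$-stationary point. "Average" asks for $\frac1T\sum_t\|\nabla f(x_t)\|^2\le\epsilon^2$.

| Reference | Methods | Smoothness | Criterion | Samples |
|---|---|---|---|---|
| Nguyen et al. (2023) | clipped SGD | global, $\nu=1$ | average | $O(\epsilon^{-2-p'})$ |
| Yamada et al. (2026) | SGD with momentum | global, $\nu+1=p$ | output | $O(\epsilon^{-2p'})$ |
| Liu (2026) | SGD | global, $\nu=1$ | average | $O(\epsilon^{-2p'})$ |
| Fatkhullin et al. (2025) | SGD, non-increasing steps | global, $\nu=1$ | output | $\Theta(\epsilon^{-2p'})$ |
| **Theorems 3.1, 3.2** | all linear methods | sublevel set, $\nu+1\ge p$ | output | $\Theta(\epsilon^{-2p'})$ |
| **Theorem 3.2** | normalized SGD | sublevel set | output | $O(\epsilon^{-\frac{\nu+1}{\nu}-p'})$ |
| **Theorems 3.2, 3.3** | all linear methods | global, $\nu=1$ | output, no loss spike | $\Theta(\epsilon^{-2p'})$ |
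| **Theorem 3.4** | all linear methods | global, $\nu=1$ | average | $\Omega(\epsilon^{-\frac{4p}{3p-2}-p'})$ |

The paper makes three contributions.

1. Under smoothness on a sublevel set with $\nu+1\ge p$, we determine the optimal complexity of linear methods. It is polynomially worse than that of normalized SGD whenever the condition $\nu+1\le p$ of Yamada et al. fails (Theorems 3.1 and 3.2).
2. We show that matching normalized SGD in this setting requires $\Omega(\epsilon^{-(\nu+1-p)/\nu})$ bits of data-dependent decisions (Corollary 3.1).
3. For globally smooth objectives, we give two further separations for every $p<2$, on instances that do not depend on the method (Theorems 3.3 and 3.4).

## 2 Preliminaries

**Notation.** We write $[m]:=\{1,\dots,m\}$, $f^\star:=\inf f$ and $\nu':=(\nu+1)/\nu$. Thus $p'>\nu'$ exactly when $\nu+1>p$. Norms are Euclidean, the initial point is $x_1=0$, and $T$ counts samples. The oracle returns $g(x,\xi)$, with a fresh independent sample $\xi$ at each call.

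> **Algorithm 1: Linear stochastic gradient method**
>
> **Require:** a strictly lower triangular real matrix $H=(h_{t,s})$ of order $T+1$, possibly random but independent of the samples
>
> **for** $t=1,\dots,T$: set $g_t:=g(x_t,\xi_t)$ and $x_{t+1}:=-\sum_{s\le t}h_{t+1,s}\,g_s$
>
> **return** $x_{T+1}$

Vanilla SGD with momentum is the case $h_{t,s}=(1-\beta)\sum_{j=s}^{t-1}\eta_j\beta^{j-s}$. Repeating a row of $H$ gives a mini-batch. The class also contains Nesterov's method, multiple momentum buffers, extragradient steps, weight decay, scheduled restarts and local SGD. The output may be the last iterate, an average or a random iterate. The coefficients may have any sign and size.

**Assumption 2.1.** The function $f$ is continuously differentiable and $f(x_1)-f^\star\le\Delta$. For given $\nu\in(0,1]$, $L>0$ and $\kappa\in[2,\infty]$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y\in\mathcal S_\kappa:=\{f\le f^\star+\kappa\Delta\}.$$

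**Assumption 2.2.** For given $\sigma>0$ and $p\in(1,2]$, and for every $x\in\mathbb R^d$,
$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^p\le\sigma^p.$$

The value $\kappa=\infty$ gives global smoothness. A finite $\kappa$ gives a level-set assumption of the kind used in classical optimization (Nocedal and Wright, 2006) and in analyses of clipped SGD (Sadiev et al., 2023). With $\nu=1$, it holds for every coercive $C^2$ function and a suitable $L$.

The natural gradient scale is
$$G:=L^{\frac1{\nu+1}}\Delta^{\frac\nu{\nu+1}},$$
which equals $\sqrt{L\Delta}$ for $\nu=1$. A method *solves* a class if, on every instance of any dimension, its output is $\epsilon$-stationary with probability at least $3/4$.

### 2.1 Tools for the lower bounds

The next three lemmas are proved in Appendix A. The first adapts the chain function of Carmon et al. (2020).

**Lemma 2.1.** Let $\ell>0$ and $\epsilon^2\le\ell\Delta/3648$. Put $\mu:=\ell/2$, $\lambda:=152\epsilon/\mu$ and $K:=\lfloor \ell\Delta/(3648\epsilon^2)\rfloor$. There is an $\ell$-smooth $F:\mathbb R^K\to\mathbb R$ with $F(0)-\inf F\le\Delta$ such that, for all $u$ and all $i\in[K]$:

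- (i) if $|u_j|\le\lambda/2$ for all $j\ge i$, then $\partial_jF(u)=0$ for all $j>i$;
- (ii) if $|u_K|\le\lambda$, then $\|\nabla F(u)\|>\epsilon$;
- (iii) $|\partial_iF(u)-\mu u_i|\le175\epsilon$.

For $M,q>0$, let $\mathcal D(M,q)$ be the law of $\pm qM/(U+q)$, where $U$ is uniform on $(0,1)$ and the sign is fair and independent. This law is centered, is supported in $[-M,M]$, and has a bounded density.

**Lemma 2.2.** Let $\zeta_1,\dots,\zeta_n$ be independent with law $\mathcal D(M,q)$. Then $\mathbb E|\zeta_s|^p\le qM^p/(p-1)$. For all $a_s\ge0$ and $r>0$,
$$\mathbb P\Big(\max_s a_s|\zeta_s|\le r\Big)\le\exp\Big(-q\Big(\frac Mr\sum_sa_s-n\Big)\Big).$$

The third lemma records which queries influence which. Fix $H$.

- A *class* is a maximal set of indices whose rows of $H$ are equal. All indices in a class have the same iterate.
- A class $C$ is a *parent* of $t$ if $h_{t,C}:=\sum_{s\in C}h_{t,s}\ne0$. In that case $\min C<t$.
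- A set $\mathcal A\subseteq[T+1]$ is *closed* if it is a union of classes and contains all parents of its members.

Define the strictly lower triangular matrix $R:=(I+\mu H)^{-1}H$. For $y,v\in\mathbb R^{T+1}$,
$$y=-H(\mu y+v)\iff y=-Rv.\tag{1}$$

**Lemma 2.3.** If $v$ is constant on classes and vanishes on a closed set $\mathcal A$, then $Rv$ vanishes on $\mathcal A$.

## 3 Main Results

### 3.1 Progress forces sensitivity to noise

Write $x=(u,w)\in\mathbb R^K\times\mathbb R$. All our lower bounds start from the globally $\ell$-smooth instance
$$f_0(u,w):=F(u)+\frac\mu2w^2,\qquad g(x,\zeta):=\nabla f_0(x)+(0,\zeta).\tag{2}$$

A linear method applies the same coefficients to both components. Given $H$, the sequence $(u_t)$ is deterministic, and (1) gives $w=-R\zeta$. By Lemma 2.1(iii), each coordinate of $u$ is the image of a bounded input under the same matrix $R$. Every advance along the chain therefore forces a block of $R$ to be large. This gives the noise $K$ independent chances to move $w$.

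For finite $\kappa$, set
$$r:=\sqrt{\frac{2\kappa\Delta}\mu},\qquad M:=\frac{8\mu rT}K,\qquad q:=(p-1)\Big(\frac\sigma M\Big)^p,\qquad \Xi:=\frac18\min\{K,qT\},\tag{3}$$
and let $\zeta\sim\mathcal D(M,q)$. Assumption 2.2 holds by Lemma 2.2. Since $\mu r=\sqrt{\kappa\ell\Delta}$ and $K\ge\ell\Delta/(7296\epsilon^2)$, there is an absolute constant $c_0>0$ with
$$\Xi\ge c_0\min\Big\{\frac{\ell\Delta}{\epsilon^2},\ \frac{p-1}{T^{p-1}}\Big(\frac{\sigma\sqrt{\ell\Delta/\kappa}}{\epsilon^2}\Big)^p\Big\}.\tag{4}$$

**Lemma 3.1.** Fix $H$ and a closed set $\mathcal A$ containing $T+1$. Suppose that $\|\nabla F(u_{T+1})\|\le\epsilon$. Then there are $1=t_0<t_1<\dots<t_K$, with $t_1,\dots,t_K\in\mathcal A$, such that
$$\sum_{s=t_{i-1}}^{t_i-1}|R_{t_i,s}|\ge\frac2{5\mu}\qquad(i\in[K]).\tag{5}$$
Moreover, $\mathbb P\big(\max_{t\in\mathcal A}|(R\zeta)_t|\le r\big)\le e^{-\Xi}$.

Appendix B.1 contains the proof.

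### 3.2 Smoothness on a sublevel set

**Theorem 3.1 (Lower Bound for All Linear Methods).** Let $\kappa<\infty$. There is $c=c(\kappa)>0$ with the following property. For $\epsilon\le cG$ and any $N$ linear methods using $T$ samples each, there is an instance satisfying Assumptions 2.1 and 2.2 on which
$$\mathbb P\Big(\min_{k\in[N]}\|\nabla f(x^{(k)}_{T+1})\|\le\epsilon\Big)\le2N\exp\Big(-c\min\Big\{\frac{G^2}{\epsilon^2},\ \frac{p-1}{T^{p-1}}\Big(\frac{\sigma G}{\epsilon^2}\Big)^p\Big\}\Big).$$
In particular, every linear method that solves this class needs
$$T=\Omega\Big(\Big(\frac\sigma\epsilon\Big)^{p'}\Big(\frac G\epsilon\Big)^{p'}\Big),$$
where the constant depends only on $p$ and $\kappa$.

The proof, in Appendix B.2, adds to (2) a steep random wall outside $\mathcal S_\kappa$. Once a query meets the wall, every query that depends on it is also thrown out of $\mathcal S_\kappa$ with high probability.

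The noise is additive, symmetric and one-dimensional, and the instance can be taken to be a finite sum. The choice $N=T+1$ covers the best iterate in hindsight, at the cost of a logarithmic factor as $\epsilon\to0$.

**Theorem 3.2 (Upper Bounds on the Same Class).** Suppose that Assumptions 2.1 and 2.2 hold and $\epsilon\le\min\{\sigma,G\}$. With suitable constant step and batch sizes, and a uniformly random iterate as output:

- (i) vanilla SGD solves the class with $T=O\big((\sigma/\epsilon)^{p'}(G/\epsilon)^{\max\{p',\nu'\}}\big)$;
- (ii) normalized SGD solves the class with $T=O\big((\sigma/\epsilon)^{p'}(G/\epsilon)^{\nu'}\big)$.

The constants depend only on $p$ and $\nu$. In both cases, with probability at least $3/4$, the output is $\epsilon$-stationary and all iterates lie in $\mathcal S_2$.

The proof, in Appendix B.3, localizes the descent arguments of Fatkhullin et al. (2025), Yamada et al. (2026) and Hübler et al. (2025). Its role is to show that Theorem 3.1 is tight and that the class is tractable.

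For $\nu+1\ge p$, the two theorems give the complexity $\Theta((\sigma G/\epsilon^2)^{p'})$ for linear methods. No choice of momentum or schedule improves the rate $T^{-(p-1)/(2p)}$ on this class. For $\nu+1>p$, normalization beats every linear method by a factor $\Omega((G/\epsilon)^{p'-\nu'})$. For $\nu+1\le p$, the two upper bounds coincide.

The exponential bound also measures how much adaptivity is needed. A *$k$-bit method* consists of $2^k$ linear methods and an arbitrary rule selecting one of their outputs. The rule may inspect $f$ and all the samples.

**Corollary 3.1 (Amount of Gradient Control).** Let $\kappa<\infty$, $\nu+1>p$ and $\epsilon/G$ be sufficiently small. If a $k$-bit method solves the class within the sample budget of Theorem 3.2(ii), then
$$k=\Omega\big((G/\epsilon)^{(\nu+1-p)/\nu}\big).$$

*Proof.* At this budget, $T^{1-p}(\sigma G/\epsilon^2)^p=\Omega((G/\epsilon)^{p-\nu'(p-1)})$. The exponent equals $(\nu+1-p)/\nu$, which is less than $2$. Apply Theorem 3.1 with $N=2^k$. ∎

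For example, take a linear method that may discard a batch or roll back to a checkpoint at most $m$ times. Fixing those decisions leaves a linear method, so $k=O(m\log T)$. For $\nu=1$, reaching the optimal rate requires $m=\Omega(\epsilon^{-(2-p)}/\log(1/\epsilon))$ interventions.

### 3.3 Global smoothness

Here $\nu=1$, the objective is $f_0$ itself, and no wall is used.

**Theorem 3.3 (Loss Spikes Are Unavoidable).** Let $\epsilon^2\le L\Delta/3648$, $T\ge1$ and $2\le\kappa<\infty$. There are a globally $L$-smooth $f$ with $f(x_1)-f^\star\le\Delta$ and an oracle satisfying Assumption 2.2 such that every linear method obeys
$$\mathbb P\Big(\|\nabla f(x_{T+1})\|\le\epsilon\ \text{ and }\ \max_{t\le T+1}f(x_t)-f^\star\le\kappa\Delta\Big)\le e^{-\Xi},$$
where $\Xi$ satisfies (4) with $\ell=L$.

*Proof.* Use (2) and (3), and condition on $H$. On the stated event, $\|\nabla F(u_{T+1})\|\le\epsilon$ and $|(R\zeta)_t|=|w_t|\le r$ for all $t$. Apply Lemma 3.1 with $\mathcal A=[T+1]$. ∎

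A linear method that keeps its loss within $O(\Delta)$ of $f^\star$ therefore needs $\Omega((\sigma G/\epsilon^2)^{p'})$ samples, and Theorem 3.2(i) matches this. If a linear method succeeds within the budget of normalized SGD, then, except with small probability, its loss must first rise to
$$f^\star+\Omega\big(\Delta\,(L\Delta/\epsilon^2)^{2/p-1}\big).$$

**Theorem 3.4 (Average Squared Gradient Norm).** There is $c=c(p)>0$ with the following property. Let $\epsilon\le c\min\{\sigma,G\}$ and
$$T\le c\Big(\frac\sigma\epsilon\Big)^{p'}\Big(\frac G\epsilon\Big)^{\frac{4p}{3p-2}}.$$
Then there is an instance satisfying Assumptions 2.1 and 2.2, with $\nu=1$ and $\kappa=\infty$, on which every linear method obeys
$$\mathbb P\Big(\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\epsilon^2\Big)\le0.7.$$

Appendix B.4 contains the proof. Clipped SGD meets this criterion at any fixed confidence with $O(\epsilon^{-2-p'})$ samples (Nguyen et al., 2023). Since $4p/(3p-2)>2$ for $p<2$, every linear method is polynomially slower. We do not claim that this exponent is tight.

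**Comparison with Fatkhullin et al. (2025).** Their nonconvex lower bound holds under global smoothness but concerns plain SGD. They also study fixed-coefficient methods on convex problems and prove a polynomial dependence on the inverse failure probability. Our bounds separate the exponent of $\epsilon$ at constant confidence for all linear methods.

**Analytical framework.** The coefficient-matrix model goes back to Drori and Teboulle (2014). The chain is due to Carmon et al. (2020), and the Bernoulli oracle in Theorem 3.4 to Arjevani et al. (2023). Our sign-flipping step is the usual symmetrization argument. Zhang et al. (2020a) and Wang et al. (2024) used steep regions against particular methods under $(L_0,L_1)$-smoothness. The new ingredients are inequality (5), which turns progress into noise sensitivity for arbitrary $H$, and a wall that survives arbitrary linear cancellations.

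## 4 Conclusion

Under smoothness on a sublevel set with $\nu+1>p$, vanilla SGD is optimal among linear methods, and normalization is polynomially faster than all of them. Under global smoothness, linear methods remain slower when judged along their trajectory.

The wall in Theorem 3.1 depends on the method and has no uniform smoothness bound. We therefore make no claim for globally smooth objectives when only the output is judged and arbitrary spikes are allowed. Matrix-valued coefficients and reuse of one sample at several points also lie outside our model.

## Appendix A. Proofs of the Lemmas in Section 2

### A.1 Proof of Lemma 2.1

Let $\operatorname{prog}_a(x)$ be the largest $i$ with $|x_i|>a$, or $0$ if there is none. Lemma 2 of Arjevani et al. (2023) provides $F_K:\mathbb R^K\to\mathbb R$ such that:

- $F_K(0)-\inf F_K\le12K$;
- $\nabla F_K$ is $152$-Lipschitz and $\|\nabla F_K\|_\infty\le23$;
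- $\operatorname{prog}_0(\nabla F_K(x))\le\operatorname{prog}_{1/2}(x)+1$;
- if $j:=\operatorname{prog}_1(x)+1\le K$, then $|\partial_jF_K(x)|>1$.

Set
$$F(u):=\epsilon\lambda F_K(u/\lambda)+\frac\mu2\sum_i(|u_i|-\lambda)_+^2.$$
Each of the two terms is $\mu$-smooth, and $F(0)-\inf F\le12K\epsilon\lambda\le\Delta$. The second term has zero derivative in every coordinate with $|u_j|\le\lambda$. Hence (i) and (ii) follow from the last two listed properties. Finally, $|\partial_iF(u)-\mu u_i|\le23\epsilon+\mu\lambda=175\epsilon$. ∎

### A.2 Proof of Lemma 2.2

First, $\mathbb E|\zeta_s|^p\le(qM)^p\int_q^\infty y^{-p}\,dy=qM^p/(p-1)$. Next, $a_s|\zeta_s|\le r$ is equivalent to $U\ge q(Ma_s/r-1)$. Since $\mathbb P(U\ge y)\le e^{-y}$ for every real $y$, independence gives the claim. ∎

### A.3 Proof of Lemma 2.3

The vector $y=Rv$ satisfies $y=H(v-\mu y)$, so it is constant on classes. Hence $y_t=\sum_Ch_{t,C}(v_C-\mu y_C)$, summed over the parents of $t$. For $t\in\mathcal A$, each parent lies in $\mathcal A$ and contains an index smaller than $t$. Induction on $t$ gives $y_t=0$. ∎

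## Appendix B. Proofs of the Results in Section 3

### B.1 Proof of Lemma 3.1

**Step 1: the blocks.** For $i\in[K]$, let
$$t_i:=\min\Big\{t\in\mathcal A:\max_{j\ge i}|u_{t,j}|>\lambda/2\Big\}.$$
These indices exist by Lemma 2.1(ii). For $0\le i<j\le K$ and $s\in\mathcal A$, we claim that
$$\partial_jF(u_s)=0\ \text{ if }s<t_i,\qquad u_{s,j}=0\ \text{ if }s\le t_i.\tag{6}$$
For $i=0$ this only says $u_1=0$. For $i\ge1$, the first statement is Lemma 2.1(i). The second follows from $u_s=-\sum_Ch_{s,C}\nabla F(u_C)$, because every parent of $s$ contains an index of $\mathcal A$ smaller than $s$.

By (6), the $t_i$ are strictly increasing and $|u_{t_i,i}|>\lambda/2$.

Fix $i$ and put $v_s:=\partial_iF(u_s)-\mu u_{s,i}$. This vector is constant on classes, and $|v_s|\le175\epsilon$. By (1), $u_{t_i,i}=-(Rv)_{t_i}$. By Lemma 2.3, the entries of $v$ outside $\mathcal A$ contribute zero in total. By (6), $v_s=0$ for $s\in\mathcal A$ with $s<t_{i-1}$. Therefore
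$$\frac{76\epsilon}\mu=\frac\lambda2<175\epsilon\sum_{s=t_{i-1}}^{t_i-1}|R_{t_i,s}|,$$
which implies (5).

**Step 2: large samples.** Call block $i$ *hit* if $|R_{t_i,s}\zeta_s|>r$ for some $s\in[t_{i-1},t_i)$. The blocks are disjoint subsets of $[T]$, so these events are independent.

At least $K/2$ blocks have length at most $2T/K$. By Lemma 2.2, (3) and (5), each of them fails to be hit with probability at most
$$\exp\Big(-q\Big(\frac{16T}{5K}-\frac{2T}K\Big)\Big)\le e^{-qT/K}.$$

**Step 3: signs.** Condition on all magnitudes $|\zeta_s|$. This determines the set $I$ of hit blocks. Choose a witness $s_i$ in each hit block, and condition also on all signs except those of the witnesses.

Reveal the remaining signs in increasing order of $i$. The value $(R\zeta)_{t_i}$ does not depend on later witnesses. Flipping the sign at $s_i$ changes it by more than $2r$, so at most one of the two signs puts it in $[-r,r]$. Consequently,
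$$\mathbb P\Big(\max_{t\in\mathcal A}|(R\zeta)_t|\le r\Big)\le\mathbb E\,2^{-|I|}\le\Big(\frac{1+e^{-qT/K}}2\Big)^{K/2}\le e^{-\Xi}.$$
The last step uses $(1+e^{-y})/2\le e^{-\min\{y,1\}/4}$ for $y\ge0$. ∎

### B.2 Proof of Theorem 3.1

**Lemma B.1 (Wall).** Fix finitely many linear methods and $\delta>0$. There is a smooth $\chi:\mathbb R\to\mathbb R$, with $\chi=0$ on $[-r,r]$ and $w\chi(w)\ge0$ everywhere, such that the following holds for each method. With probability at least $1-\delta$, the sequence
$$w_t=-\sum_{s<t}h_{t,s}\big(\mu w_s+\chi(w_s)+\zeta_s\big)$$
satisfies, for every $t$,
$$|w_t|\le r\ \Longrightarrow\ |w_C|\le r\text{ for every parent }C\text{ of }t.\tag{7}$$

*Proof.* Take a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(0,3)$ and equals $1$ on $[1,2]$. For $\theta>0$, let $Z_k^\pm$, $k\ge0$, be uniform on $[0,1/\theta]$ and independent of each other and of everything else. Define
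$$\chi(\pm y):=\pm\sum_{k\ge0}Z_k^\pm\,\varphi\Big(\frac{y-r}\theta-k\Big)\qquad(y\ge0).$$
We first fix $H$ and show that (7) fails with probability $O(\theta)$ over $Z$ and $\zeta$. Constants may depend on $H$, $\mu$, $r$ and the noise law, but not on $\theta$.

*Separation.* Let $s,s'$ be in different classes, and let $j$ be the last column in which their rows differ. Given $Z$ and $\zeta_1,\dots,\zeta_{j-1}$, the difference $w_s-w_{s'}$ is a constant minus $(h_{s,j}-h_{s',j})\zeta_j$. Since $\zeta_j$ has a bounded density,
$$\mathbb P(|w_s-w_{s'}|<3\theta)=O(\theta).$$
The same argument gives $\mathbb P(r<|w_s|<r+\theta)=O(\theta)$ for a nonzero row, while a zero row has $w_s=0$. Let $\mathcal G$ be the event that none of these finitely many events occurs. Then $\mathbb P(\mathcal G^c)=O(\theta)$.

*No cancellation.* Suppose that $\mathcal G$ holds and (7) fails at $t$. Among the parents $C$ of $t$ with $|w_C|>r$, take the one with the largest $s:=\min C$. Put
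$$X_{t,C}:=h_{t,C}\,\mu w_s+\sum_{C':\,\min C'<s}h_{t,C'}\big(\mu w_{C'}+\chi(w_{C'})\big).$$
All remaining parents lie in $[-r,r]$, and $|\zeta_j|\le M$. With $A:=r+(\mu r+M)\sum_j|h_{t,j}|$, we obtain
$$|w_s|\ge r+\theta,\qquad |w_s-w_j|\ge3\theta\ \ (j<s),\qquad|h_{t,C}\,\chi(w_s)+X_{t,C}|\le A.\tag{8}$$

It remains to bound the probability of (8) for a fixed $t$ and a fixed parent $C$. Condition on all the noise. Run the recursion, revealing a coefficient $Z_k^\pm$ only when its bump is nonzero at the current point. After $\chi(w_1),\dots,\chi(w_{s-1})$ have been evaluated, both $w_s$ and $X_{t,C}$ are known. The unrevealed coefficients are still independent and uniform.

Under the first two conditions in (8), no bump that is nonzero at $w_s$ has been revealed, and one such bump equals $1$ there. Hence $\chi(w_s)$ has conditional density at most $\theta$. The third condition then has probability at most $2A\theta/|h_{t,C}|$. A union bound over $(t,C)$ proves the estimate $O(\theta)$.

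For random $H$, bounded convergence shows that the failure probability still tends to $0$ as $\theta\to0$. Choose $\theta$ so that its sum over the methods is at most $\delta$. By Fubini's theorem, some realization of $Z$ has the same property. ∎

**Proof of Theorem 3.1.** Define $\ell$ by
$$L=\ell^{\frac{1+\nu}2}(8\kappa\Delta)^{\frac{1-\nu}2}.$$
Then $\ell\Delta\ge G^2/(8\kappa)$, so Lemma 2.1 applies once $c$ is small. Take the parameters (3), and take $\chi$ from Lemma B.1 with $\delta=e^{-\Xi}/2$. Set
$$f(u,w):=f_0(u,w)+\int_0^w\chi(y)\,dy,\qquad g(x,\zeta):=\nabla f(x)+(0,\zeta).$$

*The instance is admissible.* The added term is nonnegative and vanishes for $|w|\le r$. Thus $f^\star=\inf f_0$, $f(0)-f^\star\le\Delta$ and $\mathcal S_\kappa\subseteq\{|w|\le r\}$. On $\mathcal S_\kappa$ we have $\nabla f=\nabla f_0$ and $\|\nabla f_0\|^2\le2\ell(f_0-f^\star)\le2\ell\kappa\Delta$. For $x,y\in\mathcal S_\kappa$, it follows that
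$$\|\nabla f(x)-\nabla f(y)\|\le\min\big\{\ell\|x-y\|,\sqrt{8\ell\kappa\Delta}\big\}\le L\|x-y\|^\nu.$$
Assumption 2.2 holds by Lemma 2.2.

*Each method fails.* Condition on $H$, and let $\mathcal A$ be the smallest closed set containing $T+1$. Suppose that (7) holds and the output is $\epsilon$-stationary. Then $\|\nabla F(u_{T+1})\|\le\epsilon$. Also $|w_{T+1}|\le r$, since otherwise $|\partial_wf|\ge\mu r>\epsilon$.

By (7), $|w_t|\le r$ for all $t\in\mathcal A$. The vector $(\chi(w_s))_s$ is therefore constant on classes and zero on $\mathcal A$. Equation (1) and Lemma 2.3 give $w_t=-(R\zeta)_t$ on $\mathcal A$, so $\max_{t\in\mathcal A}|(R\zeta)_t|\le r$. By Lemma 3.1, this has probability at most $e^{-\Xi}$.

After averaging over $H$, each method succeeds with probability at most $\frac32e^{-\Xi}$. A union bound and (4) prove the first claim. The second follows by taking $N=1$ and solving for $T$.

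*Finite sums.* Replace $U$ by $\lceil nU\rceil/n$ in the noise law. The oracle then samples uniformly from $2n$ functions $f(x)+\zeta^{(i)}w$ whose average is $f$, and the noise moment does not increase. The outputs converge almost surely as $n\to\infty$, and the set of $\epsilon$-stationary points is closed. For large $n$, each success probability is therefore at most $2e^{-\Xi}$. ∎

### B.3 Proof of Theorem 3.2

Replace $f(x)$ by $f(\Delta x/G)/\Delta$. This divides $\epsilon$ and $\sigma$ by $G$ and reduces the problem to $L=\Delta=G=1$. Let $\mathcal S:=\{f<f^\star+2\}$.

**Local descent.** For $x\in\mathcal S$,
$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac{\|d\|^{\nu+1}}{\nu+1},\tag{9}$$
provided the right side is below $f^\star+2$. Indeed, the right side with $d$ replaced by $yd$ is convex in $y$, so it stays below $f^\star+2$ for $y\in[0,1]$. By Assumption 2.1, it bounds $f(x+yd)$ until the segment first leaves $\mathcal S$. Hence the segment never leaves.

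Taking $d=-\|\nabla f(x)\|^{1/\nu-1}\nabla f(x)$ in (9) gives $\|\nabla f(x)\|\le(2\nu')^{1/\nu'}\le2$ on $\mathcal S$.

**Noise.** Martingale differences in $\mathbb R^d$ satisfy the von Bahr–Esseen inequality $\mathbb E\|\sum X_k\|^p\le2\sum\mathbb E\|X_k\|^p$. It follows by iterating
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p$$
(Yamada et al., 2026, Lemma 2.2). The error $e_k$ of a batch of size $b$ thus satisfies $\mathbb E\|e_k\|^p\le\bar\sigma^p:=2\sigma^pb^{1-p}$. Below, $k\in[J]$ indexes batches and $\nabla_k:=\nabla f(x_k)$.

**(i) Vanilla SGD.** Let $\gamma:=\epsilon/8$, $\eta:=(\gamma^{1-\nu}/2)^{1/\nu}$ and $J:=\lfloor1/(\eta\gamma^2)\rfloor=\Theta(\epsilon^{-\nu'})$. The step is $d_k=-\eta(\nabla_k+e_k)$.

Since $2^\nu\le\nu+1$ and $\gamma^{1-\nu}\|\nabla_k\|^{\nu+1}\le\gamma^2+\|\nabla_k\|^2$, the right side of (9) is at most
$$f(x_k)-\frac\eta2\|\nabla_k\|^2+\frac{\eta\gamma^2}2-\eta\langle\nabla_k,e_k\rangle+\|\eta e_k\|^{\nu+1}.\tag{10}$$

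Let $m:=\min\{p,\nu+1\}$, and take the least $b$ with $\bar\sigma\le\gamma^2J^{1-1/m}/1056$. Then $J(\eta\bar\sigma)^p\le J(\eta\bar\sigma)^m\le1/1056$. Doob's inequality gives
$$\mathbb P\Big(\max_{n\le J}\Big|\sum_{k\le n}\eta\langle\nabla_k,e_k\rangle\mathbf 1_{\{x_k\in\mathcal S\}}\Big|\ge\frac14\Big)\le128J(\eta\bar\sigma)^p.$$
Markov's inequality and the subadditivity of $y\mapsto y^{m/(\nu+1)}$ give
$$\mathbb P\Big(\sum_{k\le J}\|\eta e_k\|^{\nu+1}\ge\frac14\Big)\le4J(\eta\bar\sigma)^m.$$

With probability at least $7/8$, neither event occurs. In that case, summing (10) shows by induction that the condition for (9) holds at every step, because $1+\frac12+\frac14+\frac14=2$. All iterates then lie in $\mathcal S$, and
$$\frac1J\sum_k\|\nabla_k\|^2\le\frac4{\eta J}\le8\gamma^2=\frac{\epsilon^2}8.$$
At most a fraction $1/8$ of the iterates fail to be $\epsilon$-stationary, so the success probability is at least $3/4$.

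If $m=p$, then $Jb=O(J+(\sigma/\epsilon^2)^{p'})$. If $m=\nu+1$, then $J^{1-1/m}=\Theta(1/\epsilon)$ and $Jb=O(J(\sigma/\epsilon)^{p'})$. This proves (i).

**(ii) Normalized SGD.** Let $\gamma:=\epsilon/64$, $\eta:=\gamma^{1/\nu}$ and $J:=\lfloor1/(2\eta\gamma)\rfloor$. Take the least $b$ with $\bar\sigma\le\gamma/16$. The step is $d_k=-\eta(\nabla_k+e_k)/\|\nabla_k+e_k\|$, with $0/0:=0$. The right side of (9) is at most
$$f(x_k)-\eta\|\nabla_k\|+2\eta\|e_k\|+\eta\gamma.$$
By Markov's inequality, $2\eta\sum_k\|e_k\|<1/2$ with probability at least $7/8$. On that event, the same induction keeps all iterates in $\mathcal S$ and gives $\frac1J\sum_k\|\nabla_k\|\le2/(\eta J)\le\epsilon/8$. The success probability is again at least $3/4$, and $Jb=O(\epsilon^{-\nu'}(\sigma/\epsilon)^{p'})$. ∎

### B.4 Proof of Theorem 3.4

Use $f_0$ with $\ell=L$. For small $c$, we have $K\ge2$ and $\alpha:=(700\epsilon/\sigma)^{p'}\le1$. In place of (3), set
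$$B:=\frac K{250\mu\sqrt\alpha},\qquad r:=\frac{\epsilon\sqrt T}\mu,\qquad M:=\frac{2Tr}B,\qquad q:=(p-1)\Big(\frac\sigma{2M}\Big)^p.$$

The oracle modifies $\nabla f_0$ in two independent ways.

- It adds $\zeta\sim\mathcal D(M,q)$ to the $w$-coordinate.
- If $j:=\operatorname{prog}_0(u)+1\le K$, it multiplies $\partial_jF(u)$ by $z/\alpha$, where $z\sim\mathrm{Bernoulli}(\alpha)$.

Since $u_j=0$, Lemma 2.1(iii) gives $|\partial_jF(u)|\le175\epsilon$. Also $\mathbb E|z/\alpha-1|^p\le2\alpha^{1-p}$. Both errors are thus centered with $L^p$ norm at most $\sigma/2$, so Assumption 2.2 holds.

We have
$$qT=(p-1)\Big(\frac{\sigma K}{1000\,\epsilon\sqrt\alpha}\Big)^pT^{-\frac{3p-2}2}.$$
Because $(1+\frac{p'}2)\frac{2p}{3p-2}=p'$, the hypothesis on $T$ gives $qT\ge1$ for small $c$.

Condition on $H$, and let $a_s:=(\sum_{t\le T}R_{t,s}^2)^{1/2}$ for $s\in[T]$.

**Case 1: $\sum_sa_s\ge B$.** By Lemma 2.2, some $s$ has $a_s|\zeta_s|>r$ with probability at least $1-e^{-qT}$. Flipping the sign of that sample moves $(w_1,\dots,w_T)$ by more than $2r$ in Euclidean norm. Success requires this vector to have norm at most $r$. Its probability is therefore at most $(1+e^{-1})/2<0.7$.

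**Case 2: $\sum_sa_s<B$.** Let $\tau_i$ be the first time the oracle returns a nonzero $u$-coordinate of index at least $i$. For $t\le\tau_i$, the vector $u_t$ is supported on its first $i-1$ coordinates. By Lemma 2.1(i) and (ii), success requires
$$\tau_1<\tau_2<\dots<\tau_K\le T.$$

For $i<K$, call $t\in(\tau_i,\tau_{i+1}]$ a *trial of stage $i$* if $|u_{t,i}|>\lambda/2$. Let $n_i$ be the number of these trials. By Lemma 2.1(i), a stage can end only at a trial with $z_t=1$.

Whether $t$ is a trial is determined before $z_t$ is drawn. Hence a given stage ends within $1/(8\alpha)$ trials with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at most half of the $K-1$ stages do so. On that event, success implies
$$\sum_{i<K}\sqrt{n_i}\ge\frac{K-1}{2\sqrt{8\alpha}}\ge\frac K{12\sqrt\alpha}.\tag{11}$$

Now put $v_{s,i}:=g_{s,i}-\mu u_{s,i}$. Then $|v_{s,i}|\le175\epsilon(1+z_s/\alpha)$, and $v_{s,i}=0$ for $s<\tau_i$. By (1),
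$$u_{t,i}=-\sum_{\tau_i\le s<\tau_{i+1}}R_{t,s}\,v_{s,i}\qquad(t\le\tau_{i+1}).$$
Take the Euclidean norm over the trials of stage $i$, apply the triangle inequality, and sum over $i$. On success, this yields
$$\frac\lambda2\sum_{i<K}\sqrt{n_i}\le175\epsilon\sum_{s\le T}a_s\Big(1+\frac{z_s}\alpha\Big).$$

The right side has mean less than $350\epsilon B$. With probability at least $3/4$, it is at most
$$1400\epsilon B=\frac{5.6\,\epsilon K}{\mu\sqrt\alpha}.$$
Under (11), the left side exceeds $6\epsilon K/(\mu\sqrt\alpha)$. Success therefore requires one of the two events of probability at least $3/4$ to fail, and has probability at most $1/2$.

Averaging the two cases over $H$ proves the theorem. ∎
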